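\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}

\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ \rule{0.5em}{0.5em}\bigskip}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\NBC}{\mathrm{NBC}}

\begin{document}

\title{The Cost of Repairing Minimal Failures of Sen's $\alpha$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
I ask whether a choice correspondence that almost satisfies Sen's $\alpha$ is
close to one that satisfies it. There are $n$ alternatives, and passing from a
menu to a submenu turns at most $k\geq 1$ chosen alternatives into rejected
ones. Choice with minimal compromise has this property with $k=1$, and also
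satisfies $\beta$, $\gamma$ and No Binary Cycles. The cost of a repair is the
largest number of changes it makes to a single choice set. For $n\geq 18k$, the
worst-case cost of restoring $\alpha$ has exact order $n$ with no further axiom,
$\sqrt{kn}$ under $\beta$, $(k^{2}n)^{1/3}$ under $\beta$ and $\gamma$, and $k$
under all three axioms. In the last case choice is within $2k$ of the
maximization of a weak order, and the constant $2$ is best possible. Any two of
the three axioms allow a distance of order $n$ from every weak order, even for
$k=1$. Under $\gamma$ without $\beta$, and for fixed $k$, I bound the cost
between two powers of $n$ with exponents in $(0,1)$. These two bounds do not
match.

\noindent \textbf{J.E.L. codes:} D01, D11.
\end{abstract}

\section{Introduction}

A decision maker (DM) who maximizes a preference never abandons a chosen
alternative because other alternatives have disappeared. This is Sen's axiom
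$\alpha$. Many models of bounded rationality give it up, in the hope that a
small relaxation of the axiom will keep behavior near the rational benchmark.

The model of minimal compromise of V\'{a}zquez Corte (2020) is a clear case. A
weak order produces a shortlist, and a second preference strikes out one of its
members unless there is only one. The resulting behavior satisfies $\beta$,
$\gamma$ and No Binary Cycles (NBC), but not always $\alpha$. Its departure from
rationality is small in two different senses. First, each choice set is within
one alternative of a rational choice set. Second, each failure of $\alpha$
involves a single alternative. The first statement refers to an unobserved
preference, while the second can be checked on pairs of menus.

In this work I ask whether the second kind of smallness implies the first. Say
that choice satisfies $\alpha_{k}$ if passing to a submenu turns at most $k$
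chosen alternatives into rejected ones. How many alternatives per menu must be
added to or deleted from the choice sets so that $\alpha$ holds exactly? The
answer depends on precisely those axioms which minimal compromise retains. With
$n\geq 18k$ alternatives, the worst-case cost is as follows, up to absolute
constants (Theorem~\ref{thm:main}).
\begin{equation*}
\begin{tabular}{lcccc}
Axioms besides $\alpha_{k}$ & none & $\beta$ & $\beta,\gamma$ & $\beta,\gamma,\NBC$ \\
Cost of restoring $\alpha$ & $n$ & $k^{1/2}n^{1/2}$ & $k^{2/3}n^{1/3}$ & $k$
\end{tabular}
\end{equation*}
In the third column the repaired behavior can be taken to maximize an acyclic
relation, and in the fourth a weak order. The first two columns do not change if
NBC is added.

It is classical that $\alpha$ and $\beta$ characterize rationality, and so do
$\alpha$, $\gamma$ and NBC. I show that neither characterization is robust: with
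$\alpha_{1}$ in place of $\alpha$, each allows a distance of order $n$ from
rational choice. Yet their hypotheses are robust when taken together. Under
$\alpha_{k}$, $\beta$, $\gamma$ and NBC the distance is at most $2k$, and this is
attained for large $n$ (Theorem~\ref{thm:rational}). For $\gamma$ without $\beta$
I obtain only a partial answer. For fixed $k$ the cost of restoring $\alpha$ is
then between orders $n^{1/3}$ and $n^{1-1/(2k+4)}$, and it grows faster than
$n^{1/3}$ once $k\geq 9$ (Theorem~\ref{thm:gamma}).

The closest work in spirit is Chambers and Echenique (2025), who study what
Anderson (1986) calls the ``almost implies near'' phenomenon. They show that
approximate axioms on preferences under risk, uncertainty and delay yield
approximate utility representations. I work instead with choice from finite
menus, and measure errors by counting alternatives. Klamler (2008) compares
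choice correspondences by adding up such counts over menus, whereas I take their
maximum. Expansion axioms in the absence of $\alpha$ are studied by Bordes
(1976), Tyson (2008) and Brandt and Dong (2022). The last two give exact
representations by relations that vary with the menu, while the relations I
construct are fixed and approximate. To my knowledge the rates above have not
been studied. Two ideas come from combinatorics. Example~\ref{ex:linear} adapts
the middle-layer constructions used in monotonicity testing (Fischer et al.,
2002). Affine planes and the accompanying double counting are standard tools for
the problem of Zarankiewicz (K\H{o}v\'{a}ri, S\'{o}s and Tur\'{a}n, 1954).

\section{Interpretation}

Think of a committee which receives a pool of applicants and announces those it
finds acceptable. Some applicants withdraw, and the committee meets again. Under
$\alpha$, every accepted applicant who stays is accepted again. Under
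$\alpha_{1}$, one of them may lose her place, but never two.

An analyst would like to describe the committee by a rule that satisfies
$\alpha$. He knows that his rule will misclassify some applicants, and he wants
their number to be small in every pool. The cost of repair is the best guarantee
he can obtain. The question has content only when choice sets can be large. A
committee that always accepts a single applicant satisfies $\alpha_{1}$, and any
fixed strict ranking describes it with at most two mistakes per pool.

\section{Model}

The set $X$ has $n$ alternatives, and $k$ is a positive integer. \emph{Menus} are
nonempty subsets of $X$. A \emph{choice correspondence} $c$ assigns to every menu
$A$ a nonempty set $c(A)\subseteq A$. For a weak order (a complete and transitive
relation) $R$, write $\max(A,R)=\{x\in A:xRy\text{ for all }y\in A\}$.
Correspondences of this form are \emph{rational}. For an acyclic relation $P$,
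write $M(A,P)=\{x\in A:yPx\text{ for no }y\in A\}$. Given a strict linear order
$\succ$, let $\tp(A)$ be the best member of $A$. Unless I specify it, $\succ$ is
arbitrary but fixed.

I use four axioms, each required for all menus and alternatives.\bigskip

\noindent $\alpha$: If $B\subseteq A$, then $c(A)\cap B\subseteq c(B)$.\medskip

\noindent $\beta$: If $B\subseteq A$ and $c(B)\cap c(A)\neq\varnothing$, then
$c(B)\subseteq c(A)$.\medskip

\noindent $\gamma$: $c(A)\cap c(B)\subseteq c(A\cup B)$.\medskip

\noindent NBC: The \emph{base relation}, defined by
$xR_{0}y\Leftrightarrow x\in c(\{x,y\})$, is transitive.\bigskip

\noindent Both $\max(\cdot,R)$ and $M(\cdot,P)$ satisfy $\alpha$ and $\gamma$.
The benchmark results are the following.\bigskip

\noindent \textbf{Fact 1:} (Sen, 1971; Moulin, 1985) Rationality is equivalent to
the conjunction of $\alpha$ and $\beta$. It is also equivalent to the conjunction
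of $\alpha$, $\gamma$ and NBC.\bigskip

A \emph{minimal compromise} (MC) correspondence is given by a weak order $R$ and
a linear order $L$. It chooses $\max(A,R)$ if this set is a singleton, and
otherwise chooses $\max(A,R)$ without its $L$-worst member.\bigskip

\noindent \textbf{Fact 2:} (V\'{a}zquez Corte, 2020, Lemmas 1 and 2) Every MC
correspondence satisfies $\beta$, $\gamma$ and NBC.

\begin{definition}\upshape
A choice correspondence $c$ satisfies $\alpha_{k}$ if
\begin{equation*}
\left|(c(A)\cap B)\setminus c(B)\right|\leq k\qquad\text{for all menus }B\subseteq A.
\end{equation*}
\end{definition}

\begin{definition}\upshape
The \emph{distance} between choice correspondences $c$ and $e$ is
\begin{equation*}
\rho(c,e)=\max_{A}\left|c(A)\sd e(A)\right|,
\end{equation*}
where $\sd$ is the symmetric difference. The \emph{cost of repair} $\delta(c)$ is
the least distance from $c$ to a choice correspondence satisfying $\alpha$. For
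$\Sigma\subseteq\{\beta,\gamma,\NBC\}$, let $D_{\Sigma}(n,k)$ be the largest value
of $\delta(c)$ among correspondences on $n$ alternatives which satisfy
$\alpha_{k}$ and the axioms in $\Sigma$.
\end{definition}

I will call a member of $c(A)\sd e(A)$ an \emph{error} at $A$. The first lemma
gives the easy direction: a cheap repair is possible only if failures of $\alpha$
are small.

\begin{lemma}\label{lem:easy}
If $\delta(c)\leq k$, then $c$ satisfies $\alpha_{2k}$. Every MC correspondence
satisfies $\alpha_{1}$.
\end{lemma}

\begin{proof}
Let $B\subseteq A$ and $x\in(c(A)\cap B)\setminus c(B)$. If $e$ satisfies
$\alpha$, then $x\notin e(A)$ or $x\in e(B)$, so $x$ is an error at $A$ or at $B$.
This gives the first claim. For an MC correspondence,
$c(A)\cap B\subseteq\max(B,R)$, and $c(B)$ omits at most one member of
$\max(B,R)$.
\end{proof}

Two operations will let me adjust $n$ and $k$ in examples. To \emph{pad} $c$, add
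new alternatives, and from a menu $A$ choose $c(A\cap X)$ if $A$ meets $X$, and
all of $A$ otherwise. To \emph{clone} $c$, replace $X$ by
$X\times\{1,\dots,k\}$, let $\pi$ be the projection onto $X$, and put
$\tilde{c}(A)=A\cap\pi^{-1}(c(\pi(A)))$. For $A\subseteq X$, write
$\tilde{A}=\pi^{-1}(A)$.

\begin{lemma}\label{lem:operations}
Padding and cloning preserve each of $\beta$, $\gamma$ and NBC. Padding preserves
$\alpha_{k}$, and lowers neither the cost of repair nor the distance to the
nearest rational correspondence. If $c$ satisfies $\alpha_{1}$, then $\tilde{c}$
satisfies $\alpha_{k}$.
\end{lemma}

\begin{proof}
After padding, whether an old alternative is chosen from $A$ depends only on
$A\cap X$. The available new alternatives are all chosen if $A$ misses $X$, and
all rejected otherwise. In the base relation they form a bottom indifference
class. The four axioms are therefore inherited. Any approximation of the padded
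correspondence restricts to an approximation of $c$ which is at least as close.

After cloning, $x\in A$ is chosen if and only if $\pi(x)\in c(\pi(A))$. Since
$\pi$ preserves inclusions and unions, $\beta$, $\gamma$ and NBC are inherited.
An alternative dropped between $A$ and $B\subseteq A$ is one of the $k$ clones of
an alternative dropped between $\pi(A)$ and $\pi(B)$.
\end{proof}

\section{Revelation of Preferences}

In this section I build approximations out of observed choices. Each additional
axiom makes behavior reveal more: first groups of alternatives that are treated
almost alike, then an acyclic relation, and finally a weak order.

Call a set \emph{choosable} if it is contained in some choice set. For an integer
$s\geq 1$, an \emph{$s$-packing} is a maximal family of pairwise disjoint
choosable sets of size $s$. It has at most $n/s$ members. Let $Z$ be the set of
alternatives it leaves uncovered. By maximality,
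\begin{equation}\label{eq:leftover}
|c(A)\cap Z|\leq s-1\qquad\text{for every menu }A.
\end{equation}
If $c$ satisfies $\alpha_{k}$, then also
\begin{equation}\label{eq:choosable}
|B\setminus c(B)|\leq k\qquad\text{for every choosable menu }B.
\end{equation}

\begin{lemma}\label{lem:sqrt}
If $c$ satisfies $\alpha_{k}$ and $\beta$, then $\delta(c)\leq 2\sqrt{2kn}+1$.
\end{lemma}

\begin{proof}
Take an $s$-packing with $s=\lceil\sqrt{2kn}\,\rceil$. For each of its members $Q$
and each menu $A$, I claim that
\begin{equation}\label{eq:allornothing}
|c(A)\cap Q|>k\quad\Longrightarrow\quad|(A\cap Q)\setminus c(A)|\leq k.
\end{equation}
Indeed, let $B=A\cap Q$. By (\ref{eq:choosable}), $c(B)$ omits at most $k$ members
of $B$, so it meets $c(A)\cap Q$. Then $\beta$ gives $c(B)\subseteq c(A)$, and
(\ref{eq:allornothing}) follows.

Say that $Q$ is \emph{active} at a menu $B$ if $|c(A)\cap Q|>k$ for some
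$A\supseteq B$. Let $e(B)$ consist of $\tp(B)$ and of all members of $B$ that
belong to a set active at $B$. A set active at a menu is active at its submenus,
so $e$ satisfies $\alpha$.

Now count the errors at $B$ other than $\tp(B)$. At most $s-1$ lie in $Z$, by
(\ref{eq:leftover}). If $Q$ is not active, the errors in $Q$ belong to
$c(B)\cap Q$, which has at most $k$ members. If $Q$ is active because of
$A\supseteq B$, the errors in $Q$ belong to
\begin{equation*}
(B\cap Q)\setminus c(B)\subseteq\big((A\cap Q)\setminus c(A)\big)\cup\big((c(A)\cap B)\setminus c(B)\big).
\end{equation*}
This set has at most $2k$ members, by (\ref{eq:allornothing}) and $\alpha_{k}$.
Hence $\rho(c,e)\leq s+2kn/s\leq 2\sqrt{2kn}+1$.
\end{proof}

Next I add $\gamma$. Let $U_{x}$ be the union of all menus from which $x$ is
chosen. This is the set of alternatives to which $x$ is revealed weakly
preferred, and it contains $x$. Put $x$ and $y$ in the same \emph{category} if
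$U_{x}=U_{y}$. For a category $K$, write $U_{K}$ for the common set.

\begin{lemma}\label{lem:categories}
Let $c$ satisfy $\alpha_{k}$, $\beta$ and $\gamma$.
\begin{enumerate}
\item[(a)] For every menu $A$ there is a category $K$ with $c(A)\subseteq K$ and
$A\subseteq U_{K}$.
\item[(b)] If $A\subseteq U_{K}$, then $|(A\cap K)\setminus c(A)|\leq k$.
\item[(c)] If $K\neq K'$ are categories, then $|K\cap U_{K'}|\leq k$ or
$|K'\cap U_{K}|\leq k$.
\end{enumerate}
\end{lemma}

\begin{proof}
By $\gamma$, $x\in c(U_{x})$ for all $x$, so $K\subseteq c(U_{K})$. Conversely,
let $y\in c(U_{x})$. Then $U_{x}\subseteq U_{y}$, and $y$ is chosen from both
menus. By $\beta$, $x\in c(U_{y})$, so $U_{y}\subseteq U_{x}$. Thus $c(U_{K})=K$
for every category, and (b) follows from $\alpha_{k}$.

For (a), take $x\in c(A)$ and let $K$ be its category. Then $A\subseteq U_{K}$ and
$x\in c(U_{K})$, so $\beta$ gives $c(A)\subseteq K$.

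If (c) fails, the menu $A=U_{K}\cap U_{K'}$ contains more than $k$ members of each
of $K$ and $K'$. By (b), $c(A)$ meets both categories, contrary to (a).
\end{proof}

If revealed preference is transitive, nothing more is needed. It is then a weak
order whose indifference classes are the categories, and by (a) and (b), $c$
differs from its maximization by at most $k$ vetoes.\footnote{This is the case
under the axiom $\beta^{+}$ of Bordes (1976), which is Condition 1 in V\'{a}zquez
Corte (2020).} In general, however, a menu can contain revealed maximal
alternatives from many categories, while only one category is chosen. The next
proof deals with this by demoting a few members of each category.

\begin{lemma}\label{lem:cube}
If $c$ satisfies $\alpha_{k}$, $\beta$ and $\gamma$, then there is an acyclic
relation $P$ with
\begin{equation*}
\rho\big(c,M(\cdot,P)\big)\leq 2(k^{2}n)^{1/3}+k+1.
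\end{equation*}
\end{lemma}

\begin{proof}
Define $yP_{0}x$ if $y\notin U_{x}$. Then
$M(A,P_{0})=\{x\in A:A\subseteq U_{x}\}$ contains $c(A)$. It is therefore nonempty
for every $A$, so $P_{0}$ is acyclic. Let $\succ$ be a strict linear order
extending $P_{0}$. Put $E(A)=M(A,P_{0})\setminus c(A)$ and $h=(k^{2}n)^{1/3}$. I
will find a set $S$ such that
\begin{equation}\label{eq:demoted}
|S\cap K|\leq h\ \text{ for every category }K,\qquad
|E(A)\setminus S|\leq h+k\ \text{ for every }A.
\end{equation}

Call a category \emph{large} if it has more than $h$ members. There are at most
$n/h$ large categories. Start with $S$ equal to the union of the other
categories. As long as some menu has $|E(A)\setminus S|>h+k$, add
$E(A)\setminus S$ to $S$. When this process stops, the second half of
(\ref{eq:demoted}) holds.

Let $Q_{1},\dots,Q_{t}$ be the sets added. They are pairwise disjoint and meet
only large categories. If $Q_{i}$ meets $K$, the menu $A$ that produced $Q_{i}$ is
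contained in $U_{K}$. Hence $Q_{i}\subseteq U_{K}$, and $|Q_{i}\cap K|\leq k$ by
Lemma~\ref{lem:categories}(b). For distinct categories $K$ and $K'$, I claim that
\begin{equation}\label{eq:pairs}
\sum_{i=1}^{t}|Q_{i}\cap K|\,|Q_{i}\cap K'|\leq k^{2}.
\end{equation}
By symmetry and Lemma~\ref{lem:categories}(c), assume $|K\cap U_{K'}|\leq k$. For
those $i$ such that $Q_{i}$ meets $K'$, the sets $Q_{i}\cap K$ are disjoint
subsets of $K\cap U_{K'}$, so their sizes add up to at most $k$. As each
$|Q_{i}\cap K'|$ is at most $k$, (\ref{eq:pairs}) follows.

Fix a large $K$ and sum (\ref{eq:pairs}) over the other large categories. Since
$|Q_{i}\setminus K|>h$ for every $i$,
\begin{equation*}
h\,|S\cap K|\leq\sum_{i=1}^{t}|Q_{i}\cap K|\,|Q_{i}\setminus K|\leq\frac{k^{2}n}{h}=h^{2}.
\end{equation*}
So $|S\cap K|\leq h$. This is also true if $K$ is not large, and
(\ref{eq:demoted}) is proved.

Define $yPx$ if either $yP_{0}x$, or $x\in S$ and $y\succ x$. This relation is
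contained in $\succ$, so it is acyclic, and
\begin{equation*}
M(A,P)=\big(M(A,P_{0})\setminus S\big)\cup\{\tp(A)\}.
\end{equation*}
The set $c(A)\setminus M(A,P)$ lies in $S$ and in a single category, so it has at
most $h$ members. The set $M(A,P)\setminus c(A)$ lies in
$(E(A)\setminus S)\cup\{\tp(A)\}$, so it has at most $h+k+1$ members.
\end{proof}

NBC restricts only menus of two alternatives, on which no approximation can make
more than two errors. Nevertheless, together with $\beta$ and $\gamma$, it removes
all dependence on $n$.

\begin{lemma}\label{lem:weak}
If $c$ satisfies $\alpha_{k}$, $\beta$, $\gamma$ and NBC, then there is a weak
order $R$ such that, for every menu $A$,
\begin{equation*}
|\max(A,R)\setminus c(A)|\leq k\qquad\text{and}\qquad|c(A)\setminus\max(A,R)|\leq k.
\end{equation*}
\end{lemma}

\begin{proof}
By NBC, the base relation $R_{0}$ is a weak order. By $\gamma$,
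$\max(A,R_{0})\subseteq c(A)$ for every $A$. By Lemma~\ref{lem:categories}(a),
each indifference class of $R_{0}$ lies in one category. List these classes from
best to worst, and merge consecutive classes whenever they lie in the same
category. Call the resulting sets \emph{runs}. Let $R$ be the weak order whose
indifference classes are the runs, in the order listed.

For a category $K$, let $H_{K}$ be its best run and let $T_{K}=K\setminus H_{K}$. I
claim that $|T_{K}|\leq k$. Suppose $T_{K}\neq\varnothing$, and take $w$ in the run
immediately below $H_{K}$. Then $w\notin K$. Any $x\in H_{K}$ is chosen from
$\{x,w\}$, so $w\in U_{K}$. Hence the menu $B=T_{K}\cup\{w\}$ is contained in
$U_{K}$. Since $w$ is $R_{0}$-best in $B$, it is chosen from $B$, and by
Lemma~\ref{lem:categories}(a) no member of $T_{K}$ is. The claim follows from
Lemma~\ref{lem:categories}(b).

Given a menu $A$, let $H$ be the best run that meets $A$, and let $K$ be the
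category containing $H$. Then $\max(A,R)=A\cap H$. This set contains
$\max(A,R_{0})$, so it meets $c(A)$. Therefore $c(A)\subseteq K$ and
$A\subseteq U_{K}$, and Lemma~\ref{lem:categories}(b) gives the first inequality.
Either $H=H_{K}$ or $A$ misses $H_{K}$. In both cases
$c(A)\setminus H\subseteq T_{K}$, which gives the second.
\end{proof}

\section{Characterization of the Worst Case}

I now show that the bounds of the previous section have the right order. The
first example shows that $\alpha_{1}$ by itself allows a cost proportional to the
number of alternatives.

\begin{example}\label{ex:linear}\upshape
Let $n=2h$ with $h\geq 3$. Split $X$ into $h$ couples, and write $x'$ for the
partner of $x$. Put
\begin{equation*}
c_{0}(A)=\begin{cases}
A & \text{if }|A|<h,\\
\{x\in A:x'\in A\} & \text{if }|A|\in\{h,h+1\},\\
\varnothing & \text{if }|A|>h+1,
\end{cases}
\end{equation*}
and $c(A)=c_{0}(A)\cup\{\tp(A)\}$. All pairs are tied, so NBC holds. Suppose
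$B\subseteq A$ and $x\in(c(A)\cap B)\setminus c(B)$. Then $x\neq\tp(A)$, so
$x\in c_{0}(A)\setminus c_{0}(B)$. This forces $|A|=h+1$ and
$A\setminus B=\{x'\}$, which determines $x$. Thus $\alpha_{1}$ holds.

Let $e$ satisfy $\alpha$. Consider the pairs $(B,x)$ with $|B|=h$, $x\in B$ and
$x'\notin B$. There are $n\binom{n-2}{h-1}\geq\frac{n}{4}\binom{n}{h}$ of them. For
each, $e$ disagrees with $c_{0}$ about $x$ at $B$ or at $B\cup\{x'\}$, and
different pairs give different disagreements. At most $2\binom{n}{h}$ menus are
involved, so one of them carries at least $n/8$ disagreements. Hence
$\delta(c)\geq n/8-1$. $\blacktriangle$
\end{example}

The next two examples share a mechanism. Large choice sets call for many
alternatives to be kept, and $\alpha$ then carries those alternatives into
submenus from which only one is chosen.

\begin{lemma}\label{lem:count}
Let $\mathcal{A}$ and $\mathcal{B}$ be nonempty families of menus with
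$|\mathcal{A}|=|\mathcal{B}|$, and let $|c(B)|=1$ for all $B\in\mathcal{B}$.
Suppose there is a set of triples $(A,B,x)$, with $A\in\mathcal{A}$,
$B\in\mathcal{B}$, $x\in B\subseteq A$ and $x\in c(A)$, such that each
$A\in\mathcal{A}$ and each $B\in\mathcal{B}$ occurs in exactly $q$ triples, with
$q$ different alternatives $x$. Then the cloned correspondence has
$\delta(\tilde{c})\geq k(q-1)/2$.
\end{lemma}

\begin{proof}
Let $e$ satisfy $\alpha$, and put $m=\rho(\tilde{c},e)$. For each triple $(A,B,x)$
and each clone $\tilde{x}$ of $x$, either $\tilde{x}\notin e(\tilde{A})$ or
$\tilde{x}\in e(\tilde{B})$. The first case occurs at most $m$ times for each $A$,
since $\tilde{x}\in\tilde{c}(\tilde{A})$. The second occurs at most $m+k$ times
for each $B$, since $|\tilde{c}(\tilde{B})|=k$. Therefore $kq\leq 2m+k$.
\end{proof}

\begin{example}\label{ex:grid}\upshape
Let $X$ consist of disjoint rows $K_{1},\dots,K_{q}$, each with $q\geq 2$
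alternatives. Put $c(A)=A\cap K_{i}$, where $K_{i}$ is the first row with at least
two members in $A$ or, if there is none, the first row that meets $A$.

Each choice set is the entire available part of one row, so $\beta$ holds. The
base relation ranks alternatives by row, so NBC holds. Suppose $c(A)=A\cap K_{i}$
and $B\subseteq A$ contains two members of $K_{i}$. Then $K_{i}$ is the first such
row for $B$, and $c(B)=B\cap K_{i}$. So $\alpha_{1}$ holds.

Let $\mathcal{B}$ consist of the $q^{q}$ menus with exactly one member in each
row. Let $\mathcal{A}$ consist of the $q\cdot q^{q-1}$ menus of the form
$B\cup K_{i}$ with $B\in\mathcal{B}$. Note that $c(B\cup K_{i})=K_{i}$. The
triples $(B\cup K_{i},B,x)$ with $\{x\}=B\cap K_{i}$ satisfy
Lemma~\ref{lem:count}. Cloning gives $kq^{2}$ alternatives and a cost of at least
$k(q-1)/2$. $\blacktriangle$
\end{example}

Example~\ref{ex:grid} fails $\gamma$, since the menus from which a given row is
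chosen cover $X$. The following construction retains that axiom.

\begin{lemma}\label{lem:construct}
Let $K_{1},\dots,K_{m}$ partition $X$. Let $U_{1},\dots,U_{m}$ be menus such that
$U_{j}\supseteq K_{j}\cup\dots\cup K_{m}$ for all $j$, and $|K_{i}\cap U_{j}|\leq 1$
whenever $i<j$. Call $j$ admissible for $A$ if $A$ meets $K_{j}$ and
$A\subseteq U_{j}$. Put $c(A)=A\cap K_{j}$ for the largest admissible $j$. Then $c$
is a choice correspondence satisfying $\alpha_{1}$, $\beta$ and $\gamma$, and
$c(U_{j})=K_{j}$ whenever $|K_{j}|\geq 2$.
\end{lemma}

\begin{proof}
The least $j$ such that $A$ meets $K_{j}$ is admissible, so $c$ is well defined.
Axiom $\beta$ holds as in Example~\ref{ex:grid}. For $\gamma$, let $x\in K_{j}$ be
chosen from $A$ and from $B$. Then $j$ is admissible for $A\cup B$. A larger index
admissible for $A\cup B$ would be admissible for $A$ or for $B$, which is
impossible. So $x\in c(A\cup B)$.

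Finally, suppose $B\subseteq U_{j}$ contains two members of $K_{j}$. Then $j$ is
admissible for $B$, and no larger index is, so $c(B)=B\cap K_{j}$. Applied to
submenus of a menu $A$ with $c(A)\subseteq K_{j}$, this gives $\alpha_{1}$.
Applied to $B=U_{j}$, it gives the last claim.
\end{proof}

\begin{example}\label{ex:plane}\upshape
Let $q$ be prime. The plane over the integers modulo $q$ has $m=q^{2}$ points
$p_{1},\dots,p_{m}$ and $q^{2}$ nonvertical lines. Each of these lines contains
$q$ points, each point lies on $q$ of them, and two points lie on at most one. Let
$X$ be the set of the $q^{3}$ pairs $(p,\ell)$, where $\ell$ is a nonvertical line
and $p\in\ell$. Let $K_{j}$ be the set of pairs with point $p_{j}$, and let
$B_{\ell}$ be the set of pairs with line $\ell$. Put
\begin{equation*}
U_{j}=K_{j}\cup\dots\cup K_{m}\cup\bigcup_{\ell\ni p_{j}}B_{\ell}.
\end{equation*}
For $i<j$, a member of $K_{i}\cap U_{j}$ must use the line through $p_{i}$ and
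$p_{j}$. Thus Lemma~\ref{lem:construct} applies. It gives a correspondence
satisfying $\alpha_{1}$, $\beta$ and $\gamma$, with $c(U_{j})=K_{j}$ for all $j$.
In particular, the $U_{j}$ are distinct. Each $B_{\ell}$ meets each $K_{j}$ at
most once, so $|c(B_{\ell})|=1$. The triples $(U_{j},B_{\ell},(p_{j},\ell))$ with
$p_{j}\in\ell$ satisfy Lemma~\ref{lem:count}. Cloning gives $kq^{3}$ alternatives
and a cost of at least $k(q-1)/2$. $\blacktriangle$
\end{example}

The upper bounds and the examples combine into the main result.

\begin{theorem}\label{thm:main}
Let $k\geq 1$ and $n\geq 18k$.
\begin{enumerate}
\item[(i)] If $\Sigma=\varnothing$ or $\Sigma=\{\NBC\}$, then
$\frac{1}{16}n\leq D_{\Sigma}(n,k)\leq n$.
\item[(ii)] If $\Sigma=\{\beta\}$ or $\Sigma=\{\beta,\NBC\}$, then
$\frac{1}{4}\sqrt{kn}\leq D_{\Sigma}(n,k)\leq 4\sqrt{kn}$.
\item[(iii)] If $\Sigma=\{\beta,\gamma\}$, then
$\frac{1}{8}(k^{2}n)^{1/3}\leq D_{\Sigma}(n,k)\leq 3(k^{2}n)^{1/3}$.
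\item[(iv)] If $\Sigma=\{\beta,\gamma,\NBC\}$, then
$\frac{1}{2}k\leq D_{\Sigma}(n,k)\leq 2k$.
\end{enumerate}
The upper bound can be met by maximizing an acyclic relation in (iii), and a weak
order in (iv).
\end{theorem}

\begin{proof}
The upper bound in (i) is trivial. The others follow from Lemmas \ref{lem:sqrt},
\ref{lem:cube} and \ref{lem:weak}, using $k+1\leq 2k\leq(k^{2}n)^{1/3}$ in (iii).
For the lower bounds, Lemma~\ref{lem:operations} shows that it is enough to give
examples with at most $n$ alternatives.

For (i), Example~\ref{ex:linear} with $h=\lfloor n/2\rfloor$ has cost at least
$(n-9)/8\geq n/16$.

For (ii), put $z=\sqrt{n/k}>4$ and use Example~\ref{ex:grid} with
$q=\lfloor z\rfloor$. Since $q-1\geq z/2$, the cost is at least $kz/4$.

For (iii), put $z=(n/k)^{1/3}>2$. By Bertrand's postulate there is a prime $q$
with $z/2<q\leq z$. Since $q-1\geq q/2>z/4$, Example~\ref{ex:plane} has cost at
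least $kz/8$.

For (iv), take the MC correspondence on three indifferent alternatives with
$xLyLw$. It chooses $y$ from $\{x,y,w\}$ but not from $\{x,y\}$. Its clone
satisfies all the required axioms, by Fact 2 and Lemmas \ref{lem:easy} and
\ref{lem:operations}. In any repair, each of the $k$ clones of $y$ is an error at
one of the two corresponding menus.
\end{proof}

If the target is full rationality rather than $\alpha$, the intermediate rates
disappear. Fact 1 makes $\beta$ redundant when $\alpha$, $\gamma$ and NBC hold,
and makes $\gamma$ and NBC redundant when $\alpha$ and $\beta$ hold. Under
$\alpha_{1}$, none of the three can be spared.

\begin{theorem}\label{thm:rational}
(a) Every choice correspondence satisfying $\alpha_{k}$, $\beta$, $\gamma$ and NBC
is within distance $2k$ of a rational one. If $n\geq k(4k+5)$, the bound $2k$
cannot be lowered.

\noindent (b) Let $n\geq 5$. For any two of $\beta$, $\gamma$ and NBC, some choice
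correspondence satisfies these two and $\alpha_{1}$, and is at distance at least
$(n-2)/4$ from every rational one.
\end{theorem}

\begin{proof}
(a) The bound is Lemma~\ref{lem:weak}. For sharpness, let $X$ be the disjoint
union of $Y$, $Z$ and $\{w\}$, with $|Y|=|Z|=2k+2$ and $Y$ linearly ordered. On
menus with at least two members, put
\begin{equation*}
c(A)=\begin{cases}
A\setminus Z & \text{if $A$ meets both $Y$ and $Z$},\\
A\cap Z & \text{if $A$ meets $Z$ but not $Y$},\\
A\setminus\{\text{worst member of }A\cap Y\} & \text{if $A$ misses $Z$ and }|A\cap Y|\geq 2,\\
\{y\} & \text{if }A=\{y,w\},\ y\in Y.
\end{cases}
\end{equation*}
The base relation ranks $Y$ in its order, then $Z$ as one class, then $w$. So NBC
holds. An available member of $Z$ is chosen if and only if $A$ misses $Y$. An
available $y\in Y$ is chosen if and only if $A$ meets $Z$, or $A$ contains a worse
member of $Y$, or $A\cap Y=\{y\}$. If available, $w$ is chosen if and only if $A$
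meets both $Y$ and $Z$, or $|A\cap Y|\geq 2$, or $A=\{w\}$. Each of these three
conditions is preserved by unions of menus containing the alternative in
question, so $\gamma$ holds.

In the first and third cases of the definition, every chosen alternative stays
chosen in all larger menus. In the second, all of them do or none does. The
remaining choice sets are singletons, so $\beta$ holds. A chosen member of $Z$ is
never dropped in a submenu, and each menu rejects at most one member of
$Y\cup\{w\}$. So $\alpha_{1}$ holds.

Clone $c$, obtaining $k(4k+5)$ alternatives, and suppose that
$\rho(\tilde{c},\max(\cdot,R))<2k$ for a weak order $R$. The set
$H=\max(\tilde{Y}\cup\tilde{Z},R)$ omits fewer than $2k$ members of $\tilde{Y}$ and
contains fewer than $2k$ members of $\tilde{Z}$. As $|\tilde{Z}|\geq 4k$, more than
$2k$ members of $\tilde{Z}$ are $R$-maximal in $\pi^{-1}(Z\cup\{w\})$. One of them
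lies outside $H$, so every member of $H$ is strictly better than every clone of
$w$. As $|Y|=2k+2$, two alternatives $y,y'\in Y$ have all their clones in $H$. Say
$y'$ is the worse one. From $\pi^{-1}(\{y,y',w\})$, $R$ selects the clones of $y$
and $y'$, while $\tilde{c}$ selects those of $y$ and $w$. This makes $2k$ errors,
a contradiction. Padding covers larger $n$.

(b) For $\beta$ and NBC, let $X=Y\cup\{a,b\}$ with $|Y|=n-2$. From a menu
containing both $a$ and $b$, choose $a$ alone. From any other menu $A$ that meets
$Y$, choose $A\cap Y$. The base relation ranks the class $Y$ above $a$, and $a$
above $b$. Available members of $Y$ are chosen or rejected together, and are never
dropped in a submenu. All other choice sets are singletons. So NBC, $\beta$ and
$\alpha_{1}$ hold. A rational correspondence satisfies $\gamma$, and hence errs on
each $y\in Y$ at one of $Y\cup\{a\}$, $Y\cup\{b\}$ and $X$. The distance is at
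least $(n-2)/3$.

For the other two cases, take disjoint sets $K_{1}=\{w\}$, $K_{2}$ and $K_{3}$
with $|K_{2}|=|K_{3}|=h=\lfloor(n-1)/2\rfloor$, and pad at the end if necessary. I
will give correspondences such that
\begin{equation}\label{eq:cycle}
c(K_{1}\cup K_{2})=K_{1},\qquad c(K_{2}\cup K_{3})=K_{2},\qquad c(K_{1}\cup K_{3})\supseteq K_{3}.
\end{equation}
For $\beta$ and $\gamma$, apply Lemma~\ref{lem:construct} with
$U_{1}=K_{1}\cup K_{2}\cup K_{3}$, $U_{2}=K_{2}\cup K_{3}$ and
$U_{3}=K_{1}\cup K_{3}$. For $\gamma$ and NBC, let
$P=(K_{1}\times K_{2})\cup(K_{2}\times K_{3})$ and let $\succ$ extend $P$. Choose
$\tp(A)$ if $|A|\leq 2$, and $M(A,P)$ otherwise. Then NBC holds, and $\alpha_{1}$
holds because an alternative can be dropped only in a submenu of size two. For
$\gamma$, note that $c(A)\subseteq M(A,P)$ always, and that two menus with a
common member are nested or have a union of size at least three.

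Suppose $c$ satisfies (\ref{eq:cycle}) and $\rho(c,\max(\cdot,R))<h/2$. The third
menu shows that $yRw$ for some $y\in K_{3}$. The second shows that more than $h/2$
members of $K_{2}$ are maximal in $K_{2}\cup K_{3}$. By transitivity they are
maximal in $K_{1}\cup K_{2}$, where all of them are errors. This contradiction
shows that the distance is at least $h/2\geq(n-2)/4$.
\end{proof}

Theorem~\ref{thm:main} covers six of the eight possible sets $\Sigma$. The other
two contain $\gamma$ but not $\beta$, so Lemma~\ref{lem:categories} is not
available. The following lemma takes its place. Below, $O_{k}$ and $\Omega_{k}$
hide positive constants that depend only on $k$.

\begin{lemma}\label{lem:gamma}
Let $Q$ be a finite set, and let $C$ assign a subset of $Q$ to every menu. Suppose
that $C(A)\cap C(B)\subseteq C(A\cup B)$ for all menus, and that
$|C(A)\setminus C(B)|\leq k$ whenever $B\subseteq A$. Then there are sets
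$V_{y}\subseteq X$, for $y\in Q$, such that for every menu $A$
\begin{equation*}
\big|C(A)\sd\{y\in Q:A\subseteq V_{y}\}\big|=O_{k}\big(n^{(k+1)/(k+2)}\big).
\end{equation*}
\end{lemma}

\begin{proof}
Let $h=\max\{k+1,\lceil n^{(k+1)/(k+2)}\rceil\}$. Start with
$V_{y}=\{a:y\in C(\{a\})\}$. As long as there is a menu $A$ such that
$A\not\subseteq V_{y}$ for at least $kh$ members $y$ of $C(A)$, replace $V_{y}$ by
$V_{y}\cup A$ for all $y\in C(A)$. Let $A_{1},\dots,A_{t}$ be the menus used.

To bound $t$, give each pair $(a,y)$ with $y\notin C(\{a\})$ a weight, equal to
the number of menus $T$ such that $|T|=k+1$, $a\in T$ and $y\in C(T)$. Since
$|C(T)\setminus C(\{a\})|\leq k$ for $a\in T$, the total weight is at most
$k(k+1)\binom{n}{k+1}$.

Consider a round that uses the menu $A$. For each $y\in C(A)$ with
$A\not\subseteq V_{y}$, pick some $a\in A\setminus V_{y}$. Then
$y\in C(A)\setminus C(\{a\})$, so each $a$ is picked at most $k$ times. We can
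therefore select $h$ of these pairs, $(a_{1},y_{1}),\dots,(a_{h},y_{h})$, with
distinct $a_{j}$ and distinct $y_{j}$. If $T$ consists of $k+1$ of the $a_{j}$,
one of the corresponding $y_{j}$ lies in $C(T)$, because
$|C(A)\setminus C(T)|\leq k$. So the selected pairs have total weight at least
$\binom{h}{k+1}$. After the round $a_{j}\in V_{y_{j}}$, so none of them is
selected again. Thus
\begin{equation*}
t\leq k(k+1)\binom{n}{k+1}\Big/\binom{h}{k+1}=O_{k}\big((n/h)^{k+1}\big)=O_{k}\big(n^{(k+1)/(k+2)}\big).
\end{equation*}

Now take the final sets $V_{y}$ and any menu $B$. Fewer than $kh$ members $y$ of
$C(B)$ have $B\not\subseteq V_{y}$. Conversely, suppose $B\subseteq V_{y}$ and
$y\notin C(B)$. The menu $B$ is a union of singletons $\{a\}$ with
$y\in C(\{a\})$ and of nonempty sets $B\cap A_{j}$ with $y\in C(A_{j})$. By the
first hypothesis, $y\in C(A_{j})\setminus C(B\cap A_{j})$ for one such $j$. By the
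second, there are at most $kt$ such $y$. The symmetric difference therefore has
at most $k(h+t)$ members.
\end{proof}

\begin{theorem}\label{thm:gamma}
Let $\Sigma=\{\gamma\}$ or $\Sigma=\{\gamma,\NBC\}$, and fix $k\geq 1$. As
$n\rightarrow\infty$,
\begin{equation*}
D_{\Sigma}(n,k)=O_{k}\big(n^{1-1/(2k+4)}\big)\qquad\text{and}\qquad
D_{\Sigma}(n,k)=\Omega_{k}\big(n^{1/3}\big).
\end{equation*}
Moreover, $D_{\Sigma}(n,k)=\Omega_{k}\big(n^{1/2-1/(2r)}\big)$ for every integer
$r\geq 2$ with $(r-1)^{2}\leq k$.
\end{theorem}

\begin{proof}
Let $c$ satisfy $\alpha_{k}$ and $\gamma$. Take an $s$-packing with
$s=\lceil n^{1-1/(2k+4)}\rceil$, and let $Z$ be the uncovered set. For a member
$Q$ of the packing, put $C(A)=c(A\cup Q)\cap Q$. By $\gamma$ and $\alpha_{k}$,
Lemma~\ref{lem:gamma} applies and gives sets $V_{y}$ for $y\in Q$. By
$\alpha_{k}$, at most $k$ members of $C(A)\cap A$ lie outside $c(A)$. By $\gamma$,
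$(c(A)\cap Q)\setminus C(A)\subseteq Q\setminus c(Q)$, and the latter set has at
most $k$ members by (\ref{eq:choosable}). So $c(A)\cap Q$ and $C(A)\cap A$ differ
in at most $2k$ alternatives. Do this for every $Q$ in the packing, and put
\begin{equation*}
e(A)=\{\tp(A)\}\cup\{y\in A\setminus Z:A\subseteq V_{y}\}.
\end{equation*}
Then $e$ satisfies $\alpha$, and by (\ref{eq:leftover}),
\begin{equation*}
\rho(c,e)\leq s+\frac{n}{s}\Big(2k+O_{k}\big(n^{(k+1)/(k+2)}\big)\Big)=O_{k}\big(n^{1-1/(2k+4)}\big).
\end{equation*}

For the lower bounds, take an incidence relation between $N$ points and $N$ lines
in which any $r$ points lie on at most $r-1$ common lines. Let $F$ be the set of
incident pairs $(p,\ell)$, which I call flags. The alternatives are the points and
the flags. Available points are always chosen. An available flag $(p,\ell)$ is
chosen from $A$ if and only if
\begin{enumerate}
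\item[(F1)] every point in $A$ lies on $\ell$,
\item[(F2)] either $p\notin A$, or $A$ contains at least $r$ points, and
\item[(F3)] $A$ does not consist of just this flag and one point.
\end{enumerate}
A menu without points is chosen in full, so choice sets are nonempty. Each
condition is preserved by unions of menus containing the flag, so $\gamma$ holds.
The base relation has two indifference classes, with points above flags, so NBC
holds.

A submenu of size two drops at most one alternative. If $(p,\ell)$ is chosen from
$A$ and dropped in any other submenu $B$, then (F2) fails at $B$. So $p$ is one of
at most $r-1$ points in $B$. Also $A$ contains at least $r$ points, all on $\ell$,
which leaves at most $r-1$ possibilities for $\ell$. Hence $\alpha_{k}$ holds for
$k\geq(r-1)^{2}$.

Let $A_{\ell}$ consist of $F$ and the points on $\ell$, and let
$B_{p}=F\cup\{p\}$. At least $|F|-rN$ flags $(p,\ell)$ belong to lines with $r$ or
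more points. Each is chosen from $A_{\ell}$ and rejected from
$B_{p}\subseteq A_{\ell}$, so any repair errs on it at one of these menus. There
are at most $2N$ such menus, so
\begin{equation}\label{eq:flags}
\delta(c)\geq\frac{|F|}{2N}-\frac{r}{2}.
\end{equation}

The plane of Example~\ref{ex:plane} has $r=2$, $N=q^{2}$ and $|F|=q^{3}$. With
Bertrand's postulate and padding, (\ref{eq:flags}) gives the order $n^{1/3}$. For
general $r$, use the deletion method (Erd\H{o}s and Spencer, 1974). Make each
point incident to each line independently with probability $N^{-2/(r+1)}$. The
expected number of flags is $f=N^{2r/(r+1)}$. The expected number of
configurations of $r$ points on $r$ common lines is at most $f/(r!)^{2}\leq f/4$.
For some outcome, deleting one flag from each configuration leaves at least $3f/4$
flags. Delete more until $|F|=\lfloor f/2\rfloor$. There are then at most $2f$
alternatives, and the bound (\ref{eq:flags}) has order $f^{(r-1)/(2r)}$. Take the
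largest $N$ with $2f\leq n$, and pad.
\end{proof}

\section{Conclusion}

Minimal compromise fails $\alpha$ by one alternative at a time, and it stays close
to rational choice. The first property alone does not imply the second. The gap
is closed by $\beta$, $\gamma$ and NBC. Added in this order, they lower the
worst-case cost of restoring $\alpha$ from order $n$ to $n^{1/2}$, then to
$n^{1/3}$, and then to a constant. Any behavior that shares $\alpha_{1}$ and these
three axioms with minimal compromise is the maximization of a weak order, up to
one veto and one addition in each menu.

I have not determined the rate under $\gamma$ without $\beta$.
Theorem~\ref{thm:gamma} shows that it is sublinear for every fixed $k$, and at
least of order $n^{3/8}$ when $k\geq 9$. It remains open whether the rate is
$n^{1/3}$ for $k=1$, and whether it exceeds $n^{1/2}$ for any fixed $k$.

\begin{thebibliography}{99}
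\bibitem{anderson} Anderson, R. M. (1986). ``Almost'' implies ``near''.
Transactions of the American Mathematical Society, 296, 229--237.

\bibitem{bordes} Bordes, G. (1976). Consistency, rationality and collective
choice. Review of Economic Studies, 43, 451--457.

\bibitem{brandtdong} Brandt, F. and Dong, C. (2022). On locally rationalizable
social choice functions. arXiv:2204.05062.

\bibitem{chambers} Chambers, C. P. and Echenique, F. (2025). Decision theory and
the ``almost implies near'' phenomenon. arXiv:2502.07126.

\bibitem{erdos} Erd\H{o}s, P. and Spencer, J. (1974). Probabilistic Methods in
Combinatorics. Academic Press.

\bibitem{fischer} Fischer, E., Lehman, E., Newman, I., Raskhodnikova, S.,
Rubinfeld, R. and Samorodnitsky, A. (2002). Monotonicity testing over general
poset domains. Proceedings of the 34th ACM Symposium on Theory of Computing,
474--483.

\bibitem{klamler} Klamler, C. (2008). A distance measure for choice functions.
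Social Choice and Welfare, 30, 419--425.

\bibitem{kst} K\H{o}v\'{a}ri, T., S\'{o}s, V. T. and Tur\'{a}n, P. (1954). On a
problem of K. Zarankiewicz. Colloquium Mathematicum, 3, 50--57.

\bibitem{moulin} Moulin, H. (1985). Choice functions over a finite set: A
summary. Social Choice and Welfare, 2, 147--160.

\bibitem{sen} Sen, A. K. (1971). Choice functions and revealed preference. Review
of Economic Studies, 38, 307--317.

\bibitem{tyson} Tyson, C. J. (2008). Cognitive constraints, contraction
consistency, and the satisficing criterion. Journal of Economic Theory, 138,
51--70.

\bibitem{vazquez} V\'{a}zquez Corte, M. (2020). A model of choice with minimal
compromise. arXiv preprint, October 2020.
\end{thebibliography}

\end{document}
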